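# THE PRICE OF GRADIENT ASCENT IN THOMPSON SAMPLING FOR REINFORCEMENT LEARNING WITH CONTINUOUS CONTROLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thompson Sampling (TS) requires maximizing a sampled action-value function. With continuous controls, theory uses a global maximization oracle for this step, while practice uses local search. We determine the cost of removing the oracle in linear MDPs when only the true optimal action-value function $Q^*$ satisfies a Polyak-Łojasiewicz (PL) inequality. Let $\rho\ge1$ be the ratio of the smoothness of the transitions to the PL constant. We give a polynomial-time TS algorithm that uses only gradient ascent and has regret $\rho^H\sqrt K$ over $K$ episodes of length $H$, up to polynomial factors. We prove a matching lower bound, with the same base $\rho$, for every learner that makes polynomially many queries to the features. Efficient learning is possible at $\rho=1$ and impossible at every fixed $\rho>1$ unless NP = RP. When $Q^*$ is strongly concave, the regret improves to $\sqrt K+\rho^H$ up to polynomial factors, and the base is optimal up to an absolute constant.

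## 1 INTRODUCTION

Exploration in reinforcement learning (RL) is well understood in linear Markov decision processes (MDPs). Both confidence bonuses (Jin et al., 2020) and Thompson Sampling (Zanette et al., 2020; Ishfaq et al., 2021; 2024) give $\sqrt K$ regret with polynomial dependence on the horizon and the feature dimension. These methods maximize an estimated action-value function exactly. With continuous controls and nonlinear features, this is a nonconcave optimization problem.

The PETS algorithm (Anonymous, n.d.) replaces exact maximization with gradient ascent or a gradient-free search. Its regret analysis assumes that the *sampled* action-value functions satisfy a PL inequality. That is a condition on the algorithm's random iterates, and a well-behaved environment does not imply it. It leaves the underlying question open: if gradient ascent works on the true action-value function, can an agent explore efficiently with gradient ascent?

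There are two obstacles. (1) Sampling noise creates local maxima. (2) Exploration backs up optimistic values, and an optimistic backup can have poor local maxima even when $Q^*$ has none. We show that the first obstacle costs a polynomial factor. The second costs a factor of $\rho$ at every stage, and no efficient algorithm can avoid it.

### 1.1 Contributions

- We introduce Anchored Thompson Sampling (ATS), which takes one gradient step on each posterior sample. It has regret $\mathrm{poly}\cdot\rho^H\sqrt K$ with no concavity or PL assumption on the samples (Theorem 3.1).
- We prove that $\rho^H\sqrt K$ is optimal, up to polynomial factors, among learners with polynomially many feature queries (Theorem 4.1). With a global oracle, the same instances admit polynomial regret.
- For strongly concave $Q^*$, we show that the exponential cost is additive and equals $(\Theta(\rho))^H$, up to polynomial factors (Theorems 3.1 and 4.2).
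- We show that $\rho=1$ is the exact threshold for polynomial-time learning under the PL inequality, unless NP = RP (Theorem 4.3).

## 2 Preliminaries

**Reinforcement Learning.** An episodic MDP has state space $\mathcal S$, horizon $H$, transitions $\mathbb P_h$ and mean rewards $r_h$. The action set $\mathcal A\subset\mathbb R^m$ is compact and convex, and we can project onto it. Observed rewards differ from their means by at most 1. We write $\mathbb P_hU(x,a)$ for the expected value of $U$ at the next state, with $\mathbb P_HU=0$. The optimal values satisfy
$$Q_h^*=r_h+\mathbb P_hV_{h+1}^*,\qquad V_h^*(x)=\max_aQ_h^*(x,a),\qquad V^*_{H+1}=0.$$
We normalize so that $0\le V_h^*\le1$. For rewards in $[0,1]$, this amounts to dividing by $H$. Initial states may be adversarial, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].$$
All functions are measurable, and all derivatives are in the action unless stated otherwise.

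**Linear MDPs.** There are features $\phi_h(x,a)\in\mathbb R^d$ with $\|\phi_h\|\le1$, and a bound $B\ge1$. The reward $r_h$, and $\mathbb P_hU$ for every $U:\mathcal S\to[0,1]$, have the form $\langle w,\phi_h\rangle$ with $\|w\|\le B$. A *query* returns $\phi_h(x,a)$ and its Jacobian at any chosen $(h,x,a)$.

**The PL Inequality.** A function is $L$-smooth if its gradient is $L$-Lipschitz. The learner knows $B$ and constants $L_h>0$, $\kappa\ge1$ and $\rho\ge1$.

**Assumption 1.** For all $h,x$ and $U:\mathcal S\to[0,1]$, the function $\mathbb P_hU(x,\cdot)$ is $L_h$-smooth. For all $w$, the function $\langle w,\phi_h(x,\cdot)\rangle$ is $\kappa L_h\|w\|$-smooth.

**Assumption 2.** For all $h,x,a$,
$$V_h^*(x)-Q_h^*(x,a)\le\rho\max_{b\in\mathcal A}\Big\{\langle\nabla Q_h^*(x,a),b-a\rangle-\frac{L_h}2\|b-a\|^2\Big\}.\tag{1}$$

This is the proximal PL inequality of Karimi et al. (2016) with $\mu=L_h/\rho$, except that $L_h$ need only bound the smoothness of the transitions. If the constraint on $b$ is inactive, it reads $\frac12\|\nabla Q^*\|^2\ge\mu(V^*-Q^*)$. We also consider a stronger condition.

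**Assumption 3.** Every $Q_h^*(x,\cdot)$ is $(L_h/\rho)$-strongly concave.

The case $\rho=1$ covers nonlinear dynamics with a quadratic control cost that dominates the remaining curvature. It also covers finite-action linear MDPs, after relaxing the actions to a simplex and adding a small quadratic cost. So $\rho=1$ includes problems that need deep exploration.

Requiring one PL constant for all possible Gaussian samples would be degenerate. For the function $\langle tw,\phi_h(x,\cdot)\rangle$, the optimality gap is linear in $t$ and the squared gradient is quadratic. Letting $t\downarrow0$ would force the features to be independent of the action.

## 3 Method

ATS keeps an optimistic value $U_h$ and a second critic $Y_h$ that bounds how far $U_h$ exceeds $V_h^*$. Set
$$\bar\rho=(1+1/H)\rho,\qquad\gamma=(1+1/H)(\bar\rho-1).$$
The tolerance is $\tau=0$ under Assumption 2 and $\tau=1/(2H\bar\rho)$ under Assumption 3.

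### 3.1 One Gradient Step per Sample

At each state, we first find an approximate stationary point $a_0$ of the posterior mean, called the *anchor*. We then take one projected gradient step from $a_0$ on each of $n$ samples. If the gradient at the anchor is uncertain, some sample gains from its step. With enough sampling variance, this gain covers the error in the estimated gradient. No sample needs to be maximized.

### 3.2 Correcting for Optimism at Later Stages

Let $g=\mathbb P_h(U_{h+1}-V_{h+1}^*)$. Up to estimation error, the anchor is stationary for $Q_h^*+g$, so $\nabla g$ may cancel a useful gradient of $Q_h^*$. However, $g$ is smooth and nonnegative, so it can only have a large downward slope where it is itself large. At an exact stationary point, Eq 1 gives
$$V_h^*(x)\le Q_h^*(x,a_0)+\rho\,g(x,a_0).$$
The backup already contains one copy of $g$. The critic $Y$ supplies the other $\rho-1$ copies as a bonus for the anchor.

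### 3.3 The Algorithm

Let $\Pi$ denote projection onto $\mathcal A$, and let $\mathrm{clip}$ denote truncation to $[0,1]$. Appendix A gives the parameters $n,\sigma,\tilde L_h,J$ and the finite grid $\mathcal G$.

**Algorithm 1: ATS, episode $k$**

Set $U_{H+1}=Y_{H+1}=0$. For $h=H,\dots,1$, perform steps 1 to 3. Then execute $\pi$.

1. Using the past stage-$h$ features $\phi^j$, observed rewards $r^j$ and next states $x^j$, compute
$$\Lambda=I+\sum_{j<k}\phi^j\phi^{j\top},\quad \hat w=\Lambda^{-1}\sum_{j<k}\phi^j\big(r^j+U_{h+1}(x^j)\big),\quad \hat v=\Lambda^{-1}\sum_{j<k}\phi^jY_{h+1}(x^j).$$
2. Draw $\xi_1,\dots,\xi_n$ independently from $\mathcal N(0,\sigma^2\Lambda^{-1})$. Round $\hat w$, $\hat v$ and each $\xi_i$ to the nearest point of $\mathcal G$. Put
$$\hat Q=\langle\hat w,\phi_h\rangle,\quad Q_i=\langle\hat w+\xi_i,\phi_h\rangle,\quad \hat Y=\langle\hat v,\phi_h\rangle,\quad \Xi=\max_i\langle\xi_i,\phi_h\rangle.$$
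3. Define $\pi_h,U_h,Y_h$ at any state $x$ as follows, omitting $x$ from the notation.
   - From a fixed starting action, take $J$ steps $a\leftarrow\Pi(a+\nabla\hat Q(a)/\tilde L_h)$. Let $a_0$ be the endpoint of the shortest step.
   - Give $a_0$ the index $I_0=\hat Q(a_0)+\Xi(a_0)+\gamma\hat Y(a_0)$.
   - For $i\ge1$, give $a_i=\Pi(a_0+\nabla Q_i(a_0)/\tilde L_h)$ the index $I_i=Q_i(a_i)$.
   - Let $a=\pi_h(x)$ be the candidate with the largest index. With $\bar I=\max_{i\ge0}I_i+1/K$, set
$$U_h(x)=\mathrm{clip}(\bar I),\qquad Y_h(x)=\mathrm{clip}\big(\bar I-\hat Q(a)+\hat Y(a)+\Xi(a)-\tau/H\big).$$

Our upper bound follows. Appendix B gives its precise form and proof.

**Theorem 3.1.** *Under Assumption 1, ATS uses polynomially many queries, projections and arithmetic operations. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\begin{cases}\mathrm{poly}\cdot\rho^H\sqrt K&\text{under Assumption 2},\\ \mathrm{poly}\cdot(\sqrt K+\rho^H)&\text{under Assumption 3},\end{cases}$$
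*where* poly *is a fixed polynomial in $d,H,B,\kappa,\rho$ and $\log(K/\delta)$.*

## 4 Lower Bounds

We answer three questions: (1) Can another optimizer or exploration rule improve on $\rho^H$? (2) Does strong concavity remove the exponential cost? (3) Does it help to have the source code of the features? Proofs are in Appendix C.

### 4.1 Optimality of ATS

**Theorem 4.1.** *Let $H\ge2$ and $\rho\ge1+1/H$. For every learner that makes at most $M$ queries in $K$ episodes, there is a linear MDP satisfying Assumptions 1 and 2 on which*
$$\mathbb E\,\mathrm{Regret}(K)\ge\tfrac1{18}\min\{K,\rho^{H-1}\sqrt K\}.$$
*It has $m,d=O(H^4\log^2(M+KH))$, $B=2\sqrt d$ and $\kappa=64\rho H^2$.*

The learner may use unlimited computation between queries. The theorem therefore covers both optimizers in PETS, combined with any base algorithm that accesses the features through queries.

### 4.2 Strongly Concave Action Values

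**Theorem 4.2.** *Let $H\ge2$, $\rho\ge1280$ and $K\le\frac14(\rho/640)^{H-1}$. For every learner that makes at most $M$ queries, there is a linear MDP satisfying Assumptions 1 and 3 on which $\mathbb E\,\mathrm{Regret}(K)\ge K/4$. It has $m,d=O(\rho^4\log(M+KH))$, $B=O(\rho^2+\sqrt d)$ and $\kappa=2$.*

### 4.3 A Computational Threshold

Now give the learner a program for the features and their Jacobians, which it may inspect or call at unit cost. The *size* of an instance is the program length plus $m+d+H+B+\kappa+\max_h(L_h+1/L_h)$. Call a learner *efficient* if it runs in time $\mathrm{poly}(\text{size},K)$ and has expected regret at most $\mathrm{poly}(\text{size})K^{1-\alpha}$ for some fixed $\alpha>0$.

**Theorem 4.3.** *Unless NP = RP, there is no efficient learner under Assumptions 1 and 2 for any fixed rational $\rho>1$. The same holds under Assumptions 1 and 3 for any fixed rational $\rho\ge1280$.*

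## 5 Related Work

**Thompson Sampling.** Taking a maximum over several samples to obtain optimism in linear MDPs is due to Ishfaq et al. (2021). Ishfaq et al. (2024) and Lin et al. (2026) use Langevin sampling, with exact maximization and finite action sets respectively. The closest work is Anonymous (n.d.), which proposes the PL viewpoint. It also reports that initializing gradient ascent from the policy helps, which motivated our anchor. Our second critic resembles the policy certificates of Dann et al. (2019), and its tolerance adapts the clipping argument of Simchowitz & Jamieson (2019).

**Continuous Control.** Dong et al. (2021) prove convergence to local maxima with nonlinear models. Bhandari & Russo (2024) obtain global guarantees for policy gradient under conditions on policy improvement objectives and on coverage. Haußmann et al. (2026) use a similar smoothness condition on the transitions to study fitted Q-iteration. We compete with the optimal policy and assume no coverage. The observation in Section 3.2 is a constrained form of the self-bounding property of smooth nonnegative functions (Srebro et al., 2010).

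**Hardness.** Geometrically shrinking signals (Weisz et al., 2021) and geometrically shrinking survival probabilities (Wang et al., 2021) give exponential lower bounds when only $Q^*$ is linear. Kane et al. (2022) reduce Unique-SAT to RL with linear optimal values. We borrow all three devices. Our instances are full linear MDPs, so they are statistically easy, and their difficulty comes from optimizing over actions.

## 6 Conclusion

A PL inequality for $Q^*$ supports gradient-based exploration at a cost of $\rho$ per stage, and no efficient method pays less.

The results have limits. ATS differs from PETS: it draws exact Gaussian samples, compares indices instead of using an $\epsilon$-coin, and needs the problem constants. Its polynomial factors are larger than those available with a global oracle. Under strong concavity, we do not locate the threshold within $1\le\rho\le1280$.

## REFERENCES

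Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Practical ϵ-exploring Thompson sampling for reinforcement learning with continuous controls. Manuscript, n.d.

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 1989.

C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.

V. Guruswami and M. Sudan. Improved decoding of Reed-Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 1999.

M. Haußmann, M. M. Çelikok, and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.

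H. Ishfaq et al. Randomized exploration for reinforcement learning with general value function approximation. *ICML*, 2021.

H. Ishfaq et al. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*, 2024.

C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

M. Q. Lin et al. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.

M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.

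N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

A. Zanette et al. Frequentist regret bounds for randomized least-squares value iteration. *AISTATS*, 2020.

## A Implementation Details

Let $\iota=\log(3dHKB\kappa\rho/\delta)$. Choose a large absolute constant $C$, and then a large absolute constant $C'$. Set
$$n=\lceil Cd\iota\rceil,\qquad \zeta=C\sqrt{d\iota},\qquad \beta=C'(B+d\iota),\qquad \sigma=2^{12}\rho\kappa H^2\zeta\beta^2,$$
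$$\Gamma=\sigma\zeta,\qquad R=2\Gamma,\qquad \tilde L_h=\kappa L_hR,\qquad J=\lceil64\rho\kappa HR^2K\rceil.$$
Since $\gamma\le4\rho$, these choices give
$$(\gamma+2)\beta\le\sigma/2\le\Gamma,\qquad 2B+\beta\le\Gamma.\tag{2}$$

The grid $\mathcal G$ consists of the points of $(dK)^{-1/2}\mathbb Z^d$ with norm at most $R$. Ties are broken by a fixed rule. We round because step 3 can depend discontinuously on the parameters, so the usual covering argument does not apply.

Step 3 is evaluated only at observed states. ATS therefore makes $O(HK^2(J+n))$ queries and projections.

## B Regret Analysis

Fix $k,h$ and write $\|y\|_*=\|y\|_{\Lambda^{-1}}$. Let $w^\circ$ and $v^\circ$ represent $r_h+\mathbb P_hU_{h+1}$ and $\mathbb P_hY_{h+1}$, each with norm at most $2B$. Let $b_h^k=\|\phi_h(x_h^k,a_h^k)\|_*$. Let $\mathbb E_k$ average over the trajectory of episode $k$, given the past, its policy and its initial state.

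**Lemma B.1 (Concentration).** *With probability at least $1-\delta$, for all $k,h,i$ and $y\in\mathbb R^d$,*
$$\|\hat w-w^\circ\|_\Lambda\le\beta,\quad\|\hat v-v^\circ\|_\Lambda\le\beta,\quad\|\xi_i\|_\Lambda\le\Gamma,\quad\max_j\langle\xi_j,y\rangle\ge\frac\sigma2\|y\|_*,\tag{3}$$
*and, for all $h$,*
$$\sum_k\mathbb E_k(b_h^k)^2\le Z:=4d\log(1+K)+2\log(3H/\delta).\tag{4}$$

*Proof.* The functions $U_{h+1},Y_{h+1}$ are determined by $n+2$ grid points, and $|\mathcal G|\le(3R\sqrt{dK})^d$. For each fixed choice, the regression noise is a martingale difference bounded by 2.

Theorem 1 of Abbasi-Yadkori et al. (2011) bounds the squared $\|\cdot\|_*$-norm of the feature-weighted noise sum by $4d\log(1+K)+8\log(1/\delta')$, for all $k$, with probability $1-\delta'$. Take $\delta'=\delta/(6H|\mathcal G|^{n+2})$ and a union bound. The regularizer contributes at most $2B$. With probability $1-\delta/3$, both unrounded errors are therefore at most
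$$2B+O\big(d\sqrt{\iota(\iota+\log C')}\big)\le\beta-1.$$

Before rounding, $\xi_i=\sigma\Lambda^{-1/2}g_i$ with $g_i$ standard Gaussian. Every halfspace $\{g:\langle g,y\rangle\ge\|y\|\}$ has probability above $0.15$, and halfspaces have VC dimension $d+1$. By the $\epsilon$-net theorem (Blumer et al., 1989), $O(d+\log(1/\delta'))$ samples hit all of these halfspaces with probability $1-\delta'$. Together with the Gaussian norm bound, this shows that with probability $1-\delta/3$, for all $k,h,i,y$,
$$\max_j\langle\xi_j,y\rangle\ge\sigma\|y\|_*,\qquad\|\xi_i\|_\Lambda\le\Gamma-1.$$
All unrounded vectors then have Euclidean norm at most $\Gamma$. Rounding moves each by at most $1/(2\sqrt K)$, and hence by at most $1/2$ in $\Lambda$-norm. This proves Eq 3.

For $X\in[0,1]$, we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply Markov's inequality to the resulting supermartingale. With probability $1-\delta/3$, for all $h$,
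$$\sum_k\mathbb E_k(b_h^k)^2\le2\sum_k(b_h^k)^2+2\log(3H/\delta).$$
The elliptical potential bound $\sum_k(b_h^k)^2\le2d\log(1+K)$ (Abbasi-Yadkori et al., 2011) gives Eq 4. □

We work on this event from now on. We fix $x$, omit it from the notation, and write $L=L_h$ and $\tilde L=\tilde L_h$. By Eqs 2 and 3, $\hat Q$ and all $Q_i$ are $\tilde L$-smooth and bounded by $R$.

**Proposition B.2 (Local certificate).** *Let $W:\mathcal S\to[0,1]$ and $f=Q_h^*+\mathbb P_hW$. For every $a\in\mathcal A$, there is $\Delta$ with $a+\Delta\in\mathcal A$ and*
$$V_h^*\le f(a)+\bar\rho\Big[\langle\nabla f(a),\Delta\rangle-\frac L{4H}\|\Delta\|^2\Big]+(\bar\rho-1)\,\mathbb P_h(W-\tau)_+(a).$$

*Proof.* Under Assumption 2, take $\Delta=(b-a)/(1+1/H)$, where $b$ attains the maximum in Eq 1. Under Assumption 3, take $\Delta=(a^*-a)/\bar\rho$, where $a^*$ is optimal. In both cases,
$$V_h^*\le Q_h^*(a)+\bar\rho\Big[\langle\nabla Q_h^*(a),\Delta\rangle-\frac L2\Big(1+\frac1H\Big)\|\Delta\|^2\Big].\tag{5}$$
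Write $\mathbb P_hW=g_1+g_2$, where $g_1=\mathbb P_h\min\{W,\tau\}$ and $g_2=\mathbb P_h(W-\tau)_+$. Both are nonnegative, and they are $\tau L$-smooth and $L$-smooth respectively. Evaluating $g_2$ at $a+\Delta$ gives
$$0\le\bar\rho\Big[g_2(a)+\langle\nabla g_2(a),\Delta\rangle+\frac L2\|\Delta\|^2\Big].\tag{6}$$
Under Assumption 3, evaluating $g_1$ at $a^*=a+\bar\rho\Delta$ and using $\tau\bar\rho=1/(2H)$ gives
$$0\le g_1(a)+\bar\rho\Big[\langle\nabla g_1(a),\Delta\rangle+\frac L{4H}\|\Delta\|^2\Big].\tag{7}$$
Under Assumption 2, Eq 7 holds because $g_1=0$. Add Eqs 5, 6 and 7. □

**Lemma B.3 (Anchor).** *If $a_0+\Delta\in\mathcal A$ and $c\in[0,1]$, then*
$$(1-c)\langle\nabla\hat Q(a_0),\Delta\rangle\le\frac1{\bar\rho K}+\frac L{8H}\|\Delta\|^2.$$

*Proof.* A projected gradient step of length $\ell$ increases $\hat Q$ by at least $\tilde L\ell^2/2$. The shortest step therefore has $\ell^2\le4R/(\tilde LJ)$. Smoothness and the optimality condition for the projection give
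$$\langle\nabla\hat Q(a_0),\Delta\rangle\le2\tilde L\ell\|\Delta\|\le\frac{32\kappa HR^2}J+\frac L{8H}\|\Delta\|^2.$$
The first term is at most $1/(\bar\rho K)$. The right side is nonnegative, so the bound survives multiplying the left side by $1-c$. □

**Lemma B.4 (Optimism).** *For all $k,h,x$, we have $\bar I\ge V_h^*(x)$ and*
$$0\le U_h-V_h^*\le Y_h+\tau(H+1-h)/H.\tag{8}$$

*Proof.* We use backward induction. Eq 8 is trivial at stage $H+1$. Suppose it holds at $h+1$. Then $W=U_{h+1}-V_{h+1}^*$ takes values in $[0,1]$, and $(W-\tau)_+\le Y_{h+1}$.

Apply Proposition B.2 at $a_0$, with $f=\langle w^\circ,\phi_h\rangle$. Let $\phi_0=\phi_h(a_0)$, let $\psi$ be the derivative of $\phi_h$ at $a_0$ in direction $\Delta$, and let $S=\|\phi_0\|_*+\|\psi\|_*$. By Eq 3 and Lemma B.3, for every $c\in[0,1]$,
$$V_h^*-\hat Q(a_0)\le\frac1K+\bar\rho\Big[c\langle\nabla\hat Q(a_0),\Delta\rangle+\beta S-\frac L{8H}\|\Delta\|^2\Big]+(\bar\rho-1)\mathbb P_hY_{h+1}(a_0).\tag{9}$$

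Put $X=\max_{i\ge1}I_i-\hat Q(a_0)$. The point $a_i$ maximizes over $\mathcal A$ the quadratic lower bound on $Q_i$ at $a_0$. Comparing it with $a_0+t\Delta$ and using Eq 3, we obtain for every $t\in[0,1]$
$$X\ge t\langle\nabla\hat Q(a_0),\Delta\rangle+\frac\sigma2\|\phi_0+t\psi\|_*-\frac{\tilde Lt^2}2\|\Delta\|^2.$$
Add the same inequality at $t=0$. Since $\|\phi_0\|_*+\|\phi_0+t\psi\|_*\ge\max\{\|\phi_0\|_*,t\|\psi\|_*\}\ge tS/2$,
$$2X\ge t\langle\nabla\hat Q(a_0),\Delta\rangle+\frac{\sigma t}4S-\frac{\tilde Lt^2}2\|\Delta\|^2.$$
Choose $t=\sqrt{\rho/(2\kappa R)}\le1$, and let $p=2\bar\rho(H+1)\le8\rho H$. Then
$$\sigma t=32\rho H\beta\ge4p\beta,\qquad\frac{\tilde Lt^2}{2p}=\frac{\rho L}{4p}\le\frac L{8H}.$$
With $c=t/p$, the bracket in Eq 9 is thus at most $2X/p$.

Eqs 2 and 3 also give $I_0-\hat Q(a_0)\ge\gamma\mathbb P_hY_{h+1}(a_0)$. Substituting both bounds in Eq 9,
$$V_h^*-\hat Q(a_0)\le\frac1K+\frac1{H+1}X+\frac H{H+1}\big(I_0-\hat Q(a_0)\big)\le\bar I-\hat Q(a_0).$$
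So $\bar I\ge V_h^*$. As $V_h^*\in[0,1]$, this gives $V_h^*\le U_h\le\bar I$.

For the upper bound, let $a=\pi_h(x)$. By the induction hypothesis and Eq 3,
$$U_h-V_h^*\le\bar I-f(a)+\mathbb P_hW(a)\le\bar I-\hat Q(a)+\hat Y(a)+2\beta\|\phi_h(a)\|_*+\frac{\tau(H-h)}H.$$
We have $2\beta\|\phi_h(a)\|_*\le\Xi(a)$ and $U_h-V_h^*\le1$. The definition of $Y_h$ now gives Eq 8. □

**Lemma B.5 (Error bound).** *Let $a=\pi_h(x)$ and $b=\|\phi_h(x,a)\|_*$. Then*
$$U_h(x)-(r_h+\mathbb P_hU_{h+1})(x,a)\le1/K+2\Gamma b+\gamma\mathbb P_hY_{h+1}(x,a),\tag{10}$$
$$Y_h(x)\le1/K+(3\Gamma b-\tau/H)_++(1+\gamma)\mathbb P_hY_{h+1}(x,a).\tag{11}$$

*Proof.* Whichever candidate is selected, Eq 3 gives
$$\bar I-\hat Q(a)\le1/K+(\Gamma+\gamma\beta)b+\gamma\mathbb P_hY_{h+1}(a).$$
Each of $\hat Q(a)$ and $\hat Y(a)$ is within $\beta b$ of its target. Also $\Xi(a)\le\Gamma b$ and $(\gamma+1)\beta\le\Gamma$. Substitute these in $U_h\le\bar I$ and in the definition of $Y_h$. □

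We now give the precise form of Theorem 3.1.

**Theorem B.6.** *Suppose Assumption 1 holds. With probability at least $1-\delta$, ATS satisfies*
$$\mathrm{Regret}(K)\le e^2H\rho^{H-1}\big(1+3\Gamma\sqrt{KZ}\big)$$
*under Assumption 2, and*
$$\mathrm{Regret}(K)\le2H\Gamma\sqrt{KZ}+e^2H\rho^{H-1}\big(1+9\rho H^2\Gamma^2Z\big)$$
*under Assumption 3. Here $\Gamma=\widetilde O(\rho\kappa H^2d(B^2+d^2))$ and $Z=\widetilde O(d)$.*

*Proof.* Let $u_h^k=1/K+\mathbb E_k(3\Gamma b_h^k-\tau/H)_+$. Iterating Eq 11 along $\pi^k$ gives
$$\mathbb E_kY_h(x_h^k)\le\sum_{j=h}^H(1+\gamma)^{j-h}u_j^k.$$
By optimism, the regret in episode $k$ is at most $U_1(x_1^k)-V_1^{\pi^k}(x_1^k)$. This equals the expected sum of the left side of Eq 10 along the trajectory. Since $\gamma\sum_{h=2}^j(1+\gamma)^{j-h}=(1+\gamma)^{j-1}-1$,
$$\mathrm{Regret}(K)\le\sum_{k,j}\Big[\frac1K+2\Gamma\,\mathbb E_kb_j^k+\big((1+\gamma)^{j-1}-1\big)u_j^k\Big].$$
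We have $1+\gamma\le\rho(1+1/H)^2$, so $(1+\gamma)^{j-1}\le e^2\rho^{H-1}$. Eq 4 gives $\sum_k\mathbb E_kb_j^k\le\sqrt{KZ}$. With $\tau=0$, this proves the first bound.

For the second, use $(y-c)_+\le y^2/(4c)$. It gives $(3\Gamma b-\tau/H)_+\le9\rho H^2\Gamma^2b^2$, and hence $\sum_ku_j^k\le1+9\rho H^2\Gamma^2Z$. □

## C Lower Bound Analysis

Each construction is a family of MDPs $\mathcal M_z$ indexed by a secret $z$, with fixed initial state $x_0$. Each has a set $\mathcal R_z$ of *revealing* actions. There is also a reference environment $\mathcal M_0$ that does not depend on $z$. Let $\mathcal M_z'$ be $\mathcal M_0$ with the last-stage reward of $\mathcal M_z$. We use scaled inner products on actions, which is equivalent to rescaling $\mathcal A$.

**Lemma C.1 (Hiding).** *Suppose that:*

1. *$\mathcal M_z$ and $\mathcal M_z'$ respond identically to all plays and queries outside $\mathcal R_z$.*
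2. *The learner's transcripts in $\mathcal M_z'$ and $\mathcal M_0$ are within total variation $1/4$.*
3. *In $\mathcal M_z$, every $a\notin\mathcal R_z$ has $V_1^*(x_0)-Q_1^*(x_0,a)\ge c$.*

*Let $p_z$ be the probability that the learner plays or queries in $\mathcal R_z$ when run in $\mathcal M_0$. Its expected regret in $\mathcal M_z$ is at least $(3/4-p_z)cK$.*

*Proof.* In $\mathcal M_z'$, the learner avoids $\mathcal R_z$ with probability at least $3/4-p_z$. By coupling, this event has the same probability in $\mathcal M_z$. The expected regret is at least the expected sum of the gaps of the first actions, and on this event each gap is at least $c$. □

Suppose each fixed action is revealing with probability at most $1/(4(M+KH))$ over a uniform $z$. A union bound then gives some $z$ with $p_z\le1/4$, for which the expected regret is at least $cK/2$.

### C.1 Proof of Theorem 4.1

**Construction.** Set $\omega=1/(8H)$, $\lambda=\rho(1-\omega)$ and $g=\lambda(1-3\omega/2)$. Since $\rho\ge1+1/H$,
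$$\lambda\ge g\ge1,\qquad g^{H-1}\ge\tfrac23\rho^{H-1}.$$
Choose $s\in[1/g,1]$ and $c_1\in(0,1/4]$. Put $c_{h+1}=c_h/(gs)$ and $y_h=sc_{h+1}=c_h/g$. All these numbers are at most $1/4$.

An action is a $q\times q$ matrix whose rows are probability vectors, with $\langle a,b\rangle=q^{-1}\sum a_{ij}b_{ij}$. The *live* states are $x_0$ and the pairs $(i,j)\in[q]^2$. There is also an absorbing state $\bot$ with zero reward. From any live state, action $a$ leads to $(i,j)$ with probability $sa_{ij}/q$, and to $\bot$ otherwise.

For $z\in[q]^q$, the *good* states are $x_0$ and the pairs $(i,z_i)$. The other live states are *bad*. Let $e_z$ be the action with ones at the entries $(i,z_i)$, and let $u=\langle a,e_z\rangle$. Define
$$\chi(u)=\begin{cases}0&u\le\omega,\\(u-\omega)^2/(2\omega)&\omega\le u\le2\omega,\\u-3\omega/2&u\ge2\omega.\end{cases}$$
For $h<H$, the reward is $y_h(\lambda-1)\chi(u)$ at good states and $-y_h\chi(u)$ at bad states. At stage $H$, live states give a Bernoulli reward with mean $1/2+c_H\mathbf 1\{\text{good}\}$.

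**Optimal values.** Let $\psi_+(u)=u+(\lambda-1)\chi(u)$ and $\psi_-(u)=u-\chi(u)$. Their maxima on $[0,1]$ are $g+3\omega/2$ and $3\omega/2$. Set $v_H=1/2$ and $v_h=sv_{h+1}+3\omega y_h/2$. Backward induction gives, at live states,
$$V_h^*=v_h+c_h\mathbf 1\{\text{good}\},\qquad Q_h^*=sv_{h+1}+y_h\psi_\pm(u)\quad(h<H),$$
with $\psi_+$ at good states and $\psi_-$ at bad states. In particular, $0\le V_h^*\le1/2+3/64+1/4<1$.

**Assumption 1.** For $h<H$, take $\phi_h=\frac12(\mathbb P_h(\cdot|x,a),r_h(x,a))$. At stage $H$, take the indicator vector of the state, padded with a zero. Since $|r_h|\le1/4$ for $h<H$, this is a linear MDP with $d=q^2+3$ and $B=2\sqrt d$.

The transitions are affine, so we may take $L_h=\omega y_h$ for $h<H$ and $L_H=1$. Since $\|e_z\|=1$, the reward is $(\rho y_h/\omega)$-smooth. Hence $\kappa=\rho/\omega^2$ suffices.

**Assumption 2.** At $\bot$ and at stage $H$, the function $Q^*$ is constant in the action. Otherwise, test Eq 1 with $b=a+t(e_z-a)$ for $t\in[0,1]$. Since $\|e_z-a\|^2\le2(1-u)$, the maximum in Eq 1 is at least
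$$y_h(1-u)\big(t\psi_\pm'(u)-\omega t^2\big).\tag{12}$$

At good states, $1\le\psi_+'\le\lambda$. The gap is at most $y_h\lambda(1-u)$, which is at most $\rho$ times Eq 12 with $t=1$.

At bad states, the gap vanishes for $u\ge2\omega$. For smaller $u$, concavity bounds it by
$$y_h\psi_-'(u)(2\omega-u)\le2\omega y_h\psi_-'(u)^2.$$
With $t=\psi_-'(u)$, Eq 12 is at least $y_h(1-2\omega)(1-\omega)\psi_-'(u)^2$, which is larger.

**Hiding.** Let $\mathcal R_z=\{a:u\ge\omega\}$. Obtain $\mathcal M_0$ by replacing $\chi$ with zero and removing the last-stage bonus $c_H$. Conditions 1 and 3 of Lemma C.1 hold with $c=c_1$.

Take $s=1$ and $c_1=\min\{1/4,\rho^{H-1}/(9\sqrt K)\}$, so that $c_H\le1/(6\sqrt K)$. The KL divergence from the transcript in $\mathcal M_z'$ to that in $\mathcal M_0$ is at most $4Kc_H^2$. Pinsker's inequality gives condition 2.

Finally, take $q=\lceil128H^2\log(4(M+KH))\rceil$. For fixed $a$ and uniform $z$, the variable $u$ is an average of $q$ independent variables in $[0,1]$, with mean $1/q\le\omega/2$. Hoeffding's inequality gives
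$$\Pr(a\in\mathcal R_z)\le e^{-q\omega^2/2}\le\frac1{4(M+KH)}.$$
Some $z$ therefore forces expected regret at least $c_1K/2$. □

### C.2 Proof of Theorem 4.2

Let $N=\rho/40\ge32$ and $s=16/N$. Take $\mathcal A=[-1,1]^m$ with $\langle a,b\rangle=m^{-1}\sum a_ib_i$. For $z\in\{\pm1\}^m$, define on $\mathbb R^m$
$$F_0(a)=-4N^2\|a\|^2+\frac4N\langle z,\tanh(Na)\rangle,$$
where $\tanh$ acts coordinatewise. The Hessian of $F_0$ lies between $-9N^2I$ and $-7N^2I$. Its maximum $F^*$ lies in $[0,N^{-2}]$, does not depend on $z$, and is attained at some $a^\circ\in\mathcal A$. Put $F=F_0-F^*$ and
$$\Psi(a,t)=(1-t)F\Big(\frac{a-tz}{1-t}\Big)+2t(1-t),\qquad G(a)=\max_{0\le t\le1/2}\Psi(a,t).$$

**Lemma C.2.** *On $\mathcal A$, the function $G$ is $\frac15$-strongly concave and $18N^2$-smooth, with maximum $1/2$. Also $0\le G-F\le5N^2$, and $G(a)=F(a)$ whenever $\langle a,z\rangle<1/(8N^2)$.*

*Proof.* In direction $(\dot a,\dot t)$, the second derivative of $\Psi$ is
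$$\frac{\langle v,\nabla^2F\,v\rangle}{1-t}-4\dot t^2\le-\|v\|^2-4\dot t^2,\qquad v=\dot a+\dot t\,\frac{a-z}{1-t}.$$
For $a\in\mathcal A$, we have $\|\dot a\|^2\le(\|v\|+4|\dot t|)^2\le5(\|v\|^2+4\dot t^2)$. So $\Psi+\|a\|^2/10$ is jointly concave on $\mathcal A\times[0,1/2]$. Maximizing over $t$ preserves concavity, which proves strong concavity.

The same formula shows that $G$ is concave on $\mathbb R^m$. Moreover, $G+9N^2\|a\|^2$ is convex, as a maximum of convex functions. Hence $G$ is $18N^2$-smooth.

Since $F\le0$, we have $G\le1/2$, with equality at $(z+a^\circ)/2$. Taking $t=0$ gives $G\ge F$. On $\mathcal A$, we have $F\ge-4N^2-1$, which gives the upper bound on $G-F$.

Finally, $\partial_t\Psi(a,0)=2-T(a)$, where $T(a)=F(a)+\langle\nabla F(a),z-a\rangle$. With $y_i=Na_i$,
$$T(a)=\frac4m\sum_i\big(y_i^2+\operatorname{sech}^2y_i\big)+\frac4{Nm}\sum_iz_i\big(\tanh y_i-y_i\operatorname{sech}^2y_i\big)-F^*-8N^2\langle a,z\rangle.$$
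We have $y^2+\operatorname{sech}^2y\ge1$ and $|\tanh y-y\operatorname{sech}^2y|\le1$. Thus $T(a)\ge3-8N^2\langle a,z\rangle$. If $\langle a,z\rangle<1/(8N^2)$, then $\partial_t\Psi(a,0)<0$, and concavity puts the maximum at $t=0$. □

**Construction.** The live states are $x_0$ and $(i,\pm1)$ for $i\in[m]$. The good states are $x_0$ and $(i,z_i)$. From a live state, action $a$ leads to $(i,\pm1)$ with probability $\frac s{2m}(1\pm\tanh(Na_i))$, and otherwise to an absorbing state $\bot$.

Every state gives reward $-4N^2\|a\|^2$. Good states give an additional $(G-F)(a)$ when $h<H$, and an additional $1/2$ when $h=H$.

**Assumptions.** Set $v_H=0$ and $v_h=F^*+s(v_{h+1}+1/4)$. Since $s\le1/2$, we have $0\le v_h\le1/2$. Backward induction gives $V_h^*(\bot)=0$, and $V_h^*=v_h+\frac12\mathbf 1\{\text{good}\}$ at live states. For $h<H$, the function $Q_h^*$ equals $v_h+G$ at good states and $v_h+F$ at the other live states. In all remaining cases it is a constant minus $4N^2\|a\|^2$.

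So $Q^*$ is always $\frac15$-strongly concave. The transitions satisfy Assumption 1 with $L_h=sN^2/2=8N=\rho/5$, and Assumption 3 follows. With $e_x$ the indicator vector of $x$, take
$$\phi_h(x,a)=\tfrac12\Big(\mathbb P(\cdot|x,a),\ e_x,\ \|a\|^2,\ \mathbf 1\{x\text{ good}\}\frac{(G-F)(a)}{5N^2}\Big).$$
This gives $d=4m+6$ and $B=O(N^2+\sqrt m)$. For a unit vector $w$, the function $\langle w,\phi_h\rangle$ is $\frac12(16N+2+27/5)$-smooth, so $\kappa=2$ suffices.

**Hiding.** Let $\mathcal R_z=\{a:\langle a,z\rangle\ge1/(8N^2)\}$. Obtain $\mathcal M_0$ by setting the additional rewards and the last feature to zero. Lemma C.2 gives conditions 1 and 3 of Lemma C.1 with $c=1/2$.

The environments $\mathcal M_z'$ and $\mathcal M_0$ differ only if an episode is live at stage $H$. This has probability at most $Ks^{H-1}\le1/4$, which gives condition 2.

Hoeffding's inequality gives $\Pr(a\in\mathcal R_z)\le e^{-m/(128N^4)}$. Taking $m=\lceil128N^4\log(4(M+KH))\rceil$ completes the proof. □

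### C.3 Proof of Theorem 4.3

By Valiant & Vazirani (1986), it suffices to find, in randomized polynomial time, the satisfying assignment of a formula that has exactly one. Let $H$ be the length of the formula, which we may assume is large.

For the first claim, use Section C.1 with $s=1/g$ and $c_1=1/4$. Then $c_h=1/4$ and $L_h\ge1/(32\rho H)$ at every stage. For the second claim, use Section C.2. In both cases $s^{H-1}$ is exponentially small. So for polynomial $K$, Lemma C.1 applies with $c=1/4$.

We let $z$ encode the satisfying assignment, using a code that can be decoded from any revealing action.

**Decoding in Section C.1.** Take a prime $q$ with $(8H)^4<q\le2(8H)^4$. Treat an assignment as the coefficients of a polynomial of degree below $H$ over $\mathbb F_q$, and let $z$ list its values. Given $P$ points of $\mathbb F_q^2$, the algorithm of Guruswami & Sudan (1999) lists in polynomial time all such polynomials that pass through more than $\sqrt{HP}$ of them.

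Apply it to $\{(i,j):a_{ij}\ge\omega/2\}$, which has $P\le2q/\omega$ points. If $a\in\mathcal R_z$, at least $\omega q/2>\sqrt{HP}$ of them have the form $(i,z_i)$. So the list contains the assignment.

**Decoding in Section C.2.** For each $\eta>0$, there are binary codes of polynomial length with polynomial-time encoding and polynomial-time list decoding from correlation $\eta$ (Sudan et al., 2001). Take $\eta=1/(8N^2)$. Since $a_i=\frac12\int_{-1}^1\operatorname{sign}(a_i-t)\,dt$, some thresholding of a revealing action has correlation at least $\eta$ with $z$. There are at most $m+1$ thresholdings, and we decode all of them.

**The feature program.** On input $(h,x,a)$, decode $a$ and test each candidate against the formula. If one satisfies it, compute $z$ and return the features of $\mathcal M_z$. Otherwise $a$ is not revealing, and the features of $\mathcal M_0$ are correct.

This program can be built from the formula alone. It runs in time polynomial in the input length and the number of bits requested, since evaluating $F^*$, $G$ and $\nabla G$ requires only one-dimensional strongly concave maximization. The instance has size $\mathrm{poly}(H)$.

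**The reduction.** Given an efficient learner, choose $K=\mathrm{poly}(H)$ so that its expected regret is at most $K/16$. Give it the feature program and simulate the rewards and transitions of $\mathcal M_0$, which do not involve $z$. Finite precision changes the transcript by an exponentially small amount in total variation.

The learner holds the same program in all three environments. Lemma C.1 therefore applies with $p_z$ counting only played actions, and gives
$$(3/4-p_z)K/4\le K/16.$$
Thus $p_z\ge1/2$. Decoding the played actions finds the satisfying assignment with probability at least $1/2-o(1)$. Every candidate is verified, so an unsatisfiable formula is never accepted. Hence NP = RP. □
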